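\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\supp}{\operatorname{\mathsf{Supp}}}
\newcommand{\proj}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\trans}[1]{\overset{#1}{\rightarrow}}
\newcommand{\wtrans}[1]{\overset{#1}{\Rightarrow}}
\newcommand{\Rel}[1]{\mathrel{\mathcal{R}^{#1}}}

\title{A Short Proof of the Soundness of Unwinding\\ for Differential Noninterference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential noninterference extends differential privacy to systems that receive data and answer queries over time. Tschantz, Kaynar, and Datta proved that it follows from a local condition. They consider countable probabilistic I/O automata that are transition deterministic, output deterministic, and quasi-input enabled. Such an automaton has $\epsilon$-differential noninterference if each reachable state without a hidden action, together with each data point, is covered by an $\epsilon$-unwinding family. We give a one-page proof of this theorem, with the same hypotheses and the same bound. We write the probability of any observation as a sum of word weights that do not depend on the input sequence, and compare these weights by an induction on one word. We then treat the inserted data point with no further induction, by running the automaton on the preceding inputs alone and resuming where it stops.
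\end{abstract}

\section{Introduction}

\paragraph{Privacy for Interactive Systems.}
Differential privacy limits how much one person's data can change the probability of any outcome of an analysis~\cite{DMNS06}. In a system such as \textsc{pinq}~\cite{McS09}, the private functions sit inside a larger program that stores data and responds to an untrusted examiner. The guarantee must then be established for the program as a whole. Tschantz, Kaynar, and Datta~\cite{TKD11} model such programs as probabilistic automata. Their requirement, \emph{$\epsilon$-differential noninterference}, is that inserting one data point anywhere in the input changes the probability of what the examiner sees by a factor of at most $\exp(\epsilon)$.

\paragraph{Proofs by Unwinding.}
The main theorem of~\cite{TKD11} derives this property of whole executions from a condition on single steps. The verifier supplies an \emph{unwinding family}, which consists of one relation on states for each value of the remaining privacy budget. Related states must match each other's steps, and any discrepancy in probability is charged to the budget. The theorem says that it suffices to relate each reachable state to its successors under a data point, with the full budget $\epsilon$.

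The original proof consists of two inductions. One runs over an input sequence and an observation, and the other over two input sequences and an observation. Each has twelve branches, and together they rest on eight auxiliary propositions. Most of the branches track whether the next input, the next observed action, and the current state fit together.

\paragraph{Contributions.}
We prove the same theorem without this bookkeeping. Section~\ref{sec:model} recalls the model and Section~\ref{sec:unwinding} states the results. The complete proof is in Appendix~\ref{app:proofs}. It uses no result from~\cite{TKD11} or from later work, and rests on two observations.

First, the input sequence decides \emph{which} words of inputs and responses can occur, but not \emph{how likely} a permitted word is. We can therefore compare two related states one word at a time, with no input sequence in the induction and no distinction among data points, queries, and responses.

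Second, an automaton cannot depend on an input for which it has not yet asked. If two input sequences first differ after a prefix $u$, we run the automaton on $u$ alone. The two probabilities of interest become sums with the same coefficients, indexed by the outcomes of this run, and we compare them term by term. This step replaces the second induction.

As in the original theorem, the automaton may have infinitely many states and distributions of infinite support, may start with hidden actions, and may diverge.

\section{Modeling Interactive Systems}
\label{sec:model}

The definitions in this section and the next are those of~\cite{TKD11}, in lighter notation.

\subsection{Automata}

Fix disjoint countable sets $D$ of data points, $Q$ of queries, $R$ of responses, and $H$ of hidden actions. The inputs are $I=D\cup Q$, the outputs are $R\cup H$, and the examiner sees $E=Q\cup R$. We write $\proj{w}{B}$ for the subsequence of $w$ formed by its letters in $B$.

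\begin{definition}[Automaton]\label{def:automaton}
An automaton has a countable set $S$ of states, an initial state $s_0$, and transitions $s\trans{a}\mu$, where $a$ is an input or output and $\mu$ is a distribution on $S$. A state \emph{enables} the actions on its transitions. We require the following.
\begin{itemize}
\item \emph{Transition determinism:} a state has at most one transition for each action.
\item \emph{Output determinism:} a state that enables an output enables nothing else.
\item \emph{Quasi-input enabling:} a state that enables one input enables all inputs.
\end{itemize}
\end{definition}

Thus a state either enables exactly one output, or is \emph{waiting} (it enables all inputs), or is \emph{dead} (it enables nothing). An execution on $v\in I^*$ proceeds as follows. A state that enables an output performs it. A waiting state reads the next unread letter of $v$, and halts if there is none. A dead state halts. After each action, the next state is drawn from the distribution of the transition taken.

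The probability that an execution begins with a given finite path is therefore the product of the path's transition probabilities if its inputs form a prefix of $v$, and is zero otherwise. In particular, after any finite path, the execution continues as a fresh execution from the last state on the unread input. A state is \emph{reachable} if it is visited from $s_0$ with positive probability on some input.

A state is \emph{$H$-disabled} if it enables no hidden action. Let $X$ consist of the $H$-disabled states and an extra dead state $\bot$. When $s\trans{a}\mu$, we write $s\wtrans{a}\nu$ for the following distribution $\nu$ on $X$: draw a state from $\mu$, and perform hidden actions until the current state is $H$-disabled. The result is that state, or $\bot$ if the hidden actions never end.

\subsection{Differential Noninterference}

The \emph{observation} of an execution is its sequence of actions in $E$, which may be infinite. For $v\in I^*$, $C\subseteq E^*$, and $x\in S\cup\{\bot\}$, put
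\[
P_{v,C}(x)=\Pr[\text{the observation of the execution from $x$ on $v$ has a prefix in $C$}].
\]
For non-negative reals, we write $p\approx_\alpha q$ when $p\le\exp(\alpha)\,q$ and $q\le\exp(\alpha)\,p$. For fixed $\alpha\ge0$, this relation is preserved by convergent sums with non-negative coefficients. Moreover, $p\approx_\alpha q$ and $p'\approx_\delta q'$ imply $pp'\approx_{\alpha+\delta}qq'$.

\begin{definition}[Differential Noninterference]
Let $\epsilon\ge0$. An automaton has \emph{$\epsilon$-differential noninterference} if $P_{udv,C}(s_0)\approx_\epsilon P_{uv,C}(s_0)$ for all $u,v\in I^*$, $d\in D$, and $C\subseteq E^*$.
\end{definition}

\subsection{Example: Randomized Response}
\label{sec:example}

The following automaton reveals, by randomized response~\cite{War65}, whether it has received any data. It has one data point $d$, one query $q$, and responses $r_0,r_1$. Let $p=\exp(\epsilon)/(1+\exp(\epsilon))$ and $b\in\{0,1\}$. The waiting state $s_b$ moves under $d$ to $s_1$. Under $q$, it moves to $t_b$ with probability $p$ and to $t_{1-b}$ otherwise. The state $t_b$ outputs $r_b$ and moves to a dead state. The initial state is $s_0$.

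\section{The Unwinding Theorem}
\label{sec:unwinding}

\subsection{Definitions and Soundness}

To match the steps of two states, we need to lift a relation on states to distributions.

\begin{definition}[Approximate Lifting]
Let $\mathsf{R}$ be a relation on $X$. Distributions $\nu_1,\nu_2$ on $X$ are related by the \emph{$\delta$-approximate lifting} of $\mathsf{R}$ if some bijection $\beta:\supp(\nu_1)\to\supp(\nu_2)$ satisfies $z\mathrel{\mathsf{R}}\beta(z)$ and $\nu_1(z)\approx_\delta\nu_2(\beta(z))$ for all $z\in\supp(\nu_1)$.
\end{definition}

The parameter $\delta$ is the price of the step, and it is paid from the remaining budget $\alpha$.

\begin{definition}[Unwinding Family]
Relations $(\mathcal{R}^\alpha)_{\alpha\in[0,\epsilon]}$ on $X$ form an \emph{$\epsilon$-unwinding family} if the following holds whenever $x\Rel{\alpha}y$ and $a\in I\cup R$. Either neither $x$ nor $y$ enables $a$, or $x\wtrans{a}\nu_1$ and $y\wtrans{a}\nu_2$, where $\nu_1,\nu_2$ are related by the $\delta$-approximate lifting of $\mathcal{R}^{\alpha-\delta}$ for some $\delta\in[0,\alpha]$.
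\end{definition}

\begin{lemma}\label{lem:related}
If $x\Rel{\alpha}y$ in an $\epsilon$-unwinding family, then $P_{v,C}(x)\approx_\alpha P_{v,C}(y)$ for all $v\in I^*$ and $C\subseteq E^*$.
\end{lemma}

The lemma compares two states on one input sequence, whereas privacy compares two input sequences from one state. Covering connects the two.

\begin{definition}[Covering]
An $\epsilon$-unwinding family \emph{covers} a state $s$ and a data point $d$ if $s\wtrans{d}\nu$ implies that $\nu(\bot)=0$ and that $s\Rel{\epsilon}z$ for every $z\in\supp(\nu)$.
\end{definition}

\begin{theorem}[Soundness; Theorem~2 of~\cite{TKD11}]\label{thm:main}
Let $M$ be an automaton as in Definition~\ref{def:automaton}. Suppose that for every reachable $H$-disabled state $s$ and every $d\in D$, some $\epsilon$-unwinding family, which may depend on $s$ and $d$, covers $s$ and $d$. Then $M$ has $\epsilon$-differential noninterference.
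\end{theorem}

Both proofs appear in Appendix~\ref{app:proofs}. For Lemma~\ref{lem:related}, we expand $P_{v,C}$ as a sum of word weights, over a set of words that is the same for every state. For Theorem~\ref{thm:main}, we split the execution at the moment when it first asks for an input beyond $u$. The point $d$ then replaces the current state by a random related state, and the lemma bounds the effect.

\subsection{Example: Covering Randomized Response}

For the automaton of Section~\ref{sec:example}, let $\mathcal{R}^\alpha$ be equality for $\alpha<\epsilon$, and let $\mathcal{R}^\epsilon$ be equality together with the pair $(s_0,s_1)$. Take $\beta$ to be the identity throughout. Equal states match with $\delta=0$. The extra pair matches with $\delta=0$ under $d$ and with $\delta=\epsilon$ under $q$. This family covers every state and $d$, so Theorem~\ref{thm:main} applies. The observation $q\,r_1$ has probability $p$ on the input $d\,q$ and $1-p$ on the input $q$. The ratio is exactly $\exp(\epsilon)$, so the bound in the theorem is attained.

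\section{Related Work}

\paragraph{The Original Proof.}
The model, the theorem, and Lemma~\ref{lem:related} (for a single prefix) are due to Tschantz, Kaynar, and Datta~\cite{TKD11}, who build on the unwinding method of Goguen and Meseguer~\cite{GM84} and the approximate simulations of Segala and Turrini~\cite{ST07}. Theirs is the only earlier proof of the full theorem that we know. We keep their plan of first comparing related states and then applying covering. We also keep their basic estimate, which reindexes a sum along $\beta$ and splits the budget as $\delta+(\alpha-\delta)$. That estimate occurs once in our proof.

Two points that need a small repair in their Appendix~E do not arise here. Their second induction follows single transitions, which can lead to states that enable hidden actions, although its cases assume an $H$-disabled state. It also selects a state minimizing a probability over $\supp(\nu)$, and such a state need not exist when the support is infinite.

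\paragraph{Metrics for Differential Privacy.}
Xu, Chatzikokolakis, and Lin~\cite{XCL14} recast unwinding families as a pseudometric, introduce a more permissive amortised version, and show that both guarantee differential privacy. Chatzikokolakis, Gebler, Palamidessi, and Xu~\cite{CGPX14} bound distances between trace distributions using a generalized Kantorovich lifting. Chistikov, Murawski, and Purser~\cite{CMP18} give a related distance for approximate differential privacy of finite labelled Markov chains. These results compare the traces of two given states or processes, and so are the counterparts of Lemma~\ref{lem:related}. To obtain Theorem~\ref{thm:main} from them, one must still translate the automaton and its families into their setting and account for a data point inserted in the middle of the input. Our argument needs no metric or fixed point.

\paragraph{Weights of Words.}
Assigning a weight to a word by multiplying transition matrices is classical~\cite{Rab63}. Chistikov, Kiefer, Murawski, and Purser~\cite{CKMP22} relate ratios of such weights to differential privacy, and note that for labelled Markov chains it suffices to compare single words. Splitting an execution at a stopping time is equally standard. Our contribution is the use of these two devices to remove the input sequence from the first induction of~\cite{TKD11} and to eliminate the second.

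\section{Future Work}

The proof of Theorem~\ref{thm:main} uses the unwinding conditions only through Lemma~\ref{lem:related}. Other certificates for the conclusion of that lemma could take their place, and it would be useful to adapt the amortised and Kantorovich distances to automata with input streams in this way. The proof also seems small enough to formalize in a proof assistant, as a basis for a verified version of the checking algorithm in~\cite{TKD11}.

\appendix

\section{Proof of Soundness}
\label{app:proofs}

\subsection{Word Weights}

The \emph{weight} of a word $w\in(I\cup R)^*$ is a function $f_w:X\to[0,1]$. The empty word has weight $1$, and
\[
f_{aw}(x)=
\begin{cases}
\sum_{z\in X}\nu(z)\,f_w(z) & \text{if } x\wtrans{a}\nu,\\
0 & \text{if $x$ does not enable $a$.}
\end{cases}
\]

\begin{proposition}\label{prp:sum}
For all $v\in I^*$ and $C\subseteq E^*$, there is a set $W$ of words such that $P_{v,C}(x)=\sum_{w\in W}f_w(x)$ for every $x\in X$.
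\end{proposition}

\begin{proof}
Call the sequence of non-hidden actions of an execution its \emph{visible trace}. From $x\in X$, the visible trace starts with $a$ exactly when $x$ enables $a$ and, if $a$ is an input, $a$ is the next unread letter. The hidden actions that follow read nothing and lead to $z\in X$ with probability $\nu(z)$, where $x\wtrans{a}\nu$. The rest of the visible trace is that of an execution from $z$ on the unread input (it is empty if $z=\bot$). Applying this to each letter of $w$, we see that the visible trace begins with $w$ with probability $f_w(x)$ if $\proj{w}{I}$ is a prefix of $v$, and with probability $0$ otherwise.

The observation has a prefix in $C$ exactly when the visible trace has a prefix $w$ with $\proj{w}{E}\in C$. Partition this event according to the shortest such $w$. The claim follows, with $W$ the set of words $w$ such that $\proj{w}{I}$ is a prefix of $v$, $\proj{w}{E}\in C$, and no proper prefix $w'$ of $w$ has $\proj{w'}{E}\in C$.
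\end{proof}

\subsection{Proof of Lemma~\ref{lem:related}}

By Proposition~\ref{prp:sum}, it suffices to show that $x\Rel{\alpha}y$ implies $f_w(x)\approx_\alpha f_w(y)$. We use induction on $w$, for all $\alpha$, $x$, and $y$ at once. Both weights are $1$ for the empty word, and both are $0$ for a word $aw$ if neither state enables $a$. Otherwise, take $\nu_1$, $\nu_2$, $\delta$, and $\beta$ from the unwinding condition. For $z\in\supp(\nu_1)$ we have $\nu_1(z)\approx_\delta\nu_2(\beta(z))$ and, by induction, $f_w(z)\approx_{\alpha-\delta}f_w(\beta(z))$. Multiplying and summing gives
\[
f_{aw}(x)=\sum_{z\in\supp(\nu_1)}\nu_1(z)\,f_w(z)
\;\approx_\alpha\sum_{z\in\supp(\nu_1)}\nu_2(\beta(z))\,f_w(\beta(z))=f_{aw}(y),
\]
where the last equality holds because $\beta$ is a bijection onto $\supp(\nu_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $u$, $d$, $v$, and $C$, and execute $M$ on $u$ alone. For a waiting state $s$ and $e\in E^*$, let $m(s,e)$ be the probability that this execution halts in $s$ with observation $e$. Let $c$ be the probability that it does not halt in a waiting state and its observation has a prefix in $C$. Put $C_e=\{e'\in E^* : ee'\text{ has a prefix in }C\}$.

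Now append any $v'\in I^*$ to the input. An execution that halted in a waiting state had read all of $u$, and it now resumes from that state on $v'$. Every other execution is infinite or ends in a dead state, and never consults $v'$. Hence
\begin{equation}\label{eq:resume}
P_{uv',C}(s_0)=c+\sum_{s,e}m(s,e)\,P_{v',C_e}(s),
\end{equation}
where $c$ and $m$ do not depend on $v'$.

If $m(s,e)>0$, then $s$ is reachable and waiting. So $s$ is $H$-disabled and $s\wtrans{d}\nu$ for some $\nu$. A family covering $s$ and $d$ has $s\Rel{\epsilon}z$ for all $z\in\supp(\nu)$. The examiner sees neither $d$ nor the hidden actions after it, so Lemma~\ref{lem:related} gives
\[
P_{dv,C_e}(s)=\sum_{z}\nu(z)\,P_{v,C_e}(z)
\;\approx_\epsilon\;\sum_{z}\nu(z)\,P_{v,C_e}(s)=P_{v,C_e}(s).
\]
Comparing~\eqref{eq:resume} for $v'=dv$ and $v'=v$ term by term yields $P_{udv,C}(s_0)\approx_\epsilon P_{uv,C}(s_0)$. \qed

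\end{document}
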